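# Exact step-size conditions for the multi-step hybrid viscosity method with countably many mappings and oscillating inner parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latif, Ceng and Ansari proved strong convergence of a multi-step hybrid viscosity method for a solvable system of two variational inequalities in a Hilbert space, constrained by an equilibrium problem and finitely many fixed point problems. We allow countably many nonexpansive mappings and drop all conditions on the variation of the resolvent parameters and inner weights, keeping only positive lower limits. We show that four conditions on the two outer parameter sequences are necessary and sufficient for convergence to the solution throughout this class. The fourth states that sparse sets of indices carry a vanishing share of the step sizes. For the original finite scheme, the four conditions are sufficient, the first three are necessary, and the fourth is necessary up to a squared logarithm in the definition of sparseness. It holds automatically for steps of order $O(n^{-b})$ with $b>1/2$, and it cannot be omitted for any $b<1/2$.

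**MSC:** 49J40; 47H09; 47J25

**Keywords:** multi-step hybrid viscosity method; systems of variational inequalities; equilibrium problems; necessary and sufficient conditions

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $\Theta,h:C\times C\to\mathbb R$, put
$$EP(\Theta,h)=\{x\in C:\Theta(x,y)+h(x,y)\ge0\ \ \forall y\in C\}.$$

**Lemma 1.1** ([2, Lemma 2.2], [3]; see [1, Lemma 1.1]) *Let $\Theta$ and $h$ be monotone, zero on the diagonal and convex in the second variable. Let $\Theta$ be upper hemicontinuous in the first variable and lower semicontinuous in the second, and let $h$ be weakly upper semicontinuous in the first. Suppose that for each $r>0$ and $x\in C$ there are a bounded $K\subset C$ and $a\in K$ with $-\Theta(a,z)+h(z,a)+\frac1r\langle a-z,z-x\rangle<0$ for $z\in C\setminus K$. Then for each $r>0$ and $x\in C$ exactly one point $z=T_rx$ of $C$ satisfies*
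$$\Theta(z,y)+h(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, $\operatorname{Fix}(T_r)=EP(\Theta,h)$, and $\|T_rx-T_sx\|\le|1-r/s|\,\|T_sx-x\|$ for $r,s>0$.*

For finite families, the following problem and method are due to Latif, Ceng and Ansari [1], who built on Marino, Muglia and Yao [2].

**Problem 1.1** Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:C\to H$ be a $\rho$-contraction, $0\le\rho<1$. Let $S,T,S_i:C\to C$ ($i\in\Lambda$) be nonexpansive, where $\Lambda=\{1,\dots,N\}$ or $\Lambda=\mathbb N$, and let $\Theta,h$ be as in Lemma 1.1. Let $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Find
$$x^*\in\Omega:=\operatorname{Fix}(T)\cap\bigcap_{i\in\Lambda}\operatorname{Fix}(S_i)\cap EP(\Theta,h)$$
such that
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

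There is at most one solution, since $\mu F-\gamma f$ is strongly monotone.

**Algorithm 1.1** Take outer parameters $\lambda_n,\alpha_n\in(0,1)$ and inner parameters $r_n>0$, $N_n\in\Lambda$, $\beta_{n,i}\in[0,1)$. Starting from $x_1\in C$, compute
$$\begin{cases}y_{n,0}=u_n=T_{r_n}x_n,\\ y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N_n,\\ x_{n+1}=P_C\big[\lambda_n\gamma(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(I-\lambda_n\mu F)Ty_{n,N_n}\big].\end{cases}\tag{1.2}$$

With $S_0=I$ and $\beta_{n,0}=1$, we have $y_{n,N_n}=V_nx_n$, where
$$V_n=\sum_{i\ge0}\omega_{n,i}S_iT_{r_n},\qquad\omega_{n,i}=\beta_{n,i}\prod_{i<l\le N_n}(1-\beta_{n,l}),$$
and $\omega_{n,i}=0$ for $i>N_n$. Every finitely supported probability vector $(\omega_{n,i})_i$ with $\omega_{n,0}>0$ arises in this way. We call the inner parameters *admissible* if
$$\liminf_nr_n>0\quad\text{and}\quad\liminf_n\omega_{n,i}>0\ \text{ for each }i\in\Lambda\cup\{0\}.$$
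For a finite family with $N_n=N$, the second requirement holds whenever the $\beta_{n,i}$ stay in a compact subset of $(0,1)$.

Theorem 3.1 of [1] gives $x_n\to x^*$ for a solvable problem with a finite family. It assumes $N_n=N$, $\liminf r_n>0$, $\beta_{n,i}\to\beta_i\in(0,1)$, and:

- (C1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (C2) $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
- (C3)–(C6) $\sum|a_n-a_{n-1}|<\infty$ or $|a_n-a_{n-1}|/\lambda_n\to0$, for $a_n=\alpha_n\lambda_n$, $\lambda_n$, $\beta_{n,i}$ and $r_n$, respectively.

Variation conditions of this kind come from the work of Wittmann [5] and Xu [6] on Halpern's iteration [4]. Suzuki [7] studied how far they are from being necessary for a single mapping. They passed to viscosity and hybrid steepest-descent methods [8, 9]. For varying operators, one usually also controls the variation of $r_n$ [10] or of the operators themselves [11, 12].

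Such conditions can be avoided when the entire operator is averaged or forms a strongly nonexpansive sequence [13, 14]. In that setting, Sulaver [15, Theorem 4.3] recently allowed oscillating resolvent parameters and weights for a countable family. These results do not cover (1.2), because $T$ is not averaged. It may, for instance, be a rotation.

To state our conditions, write $\lambda(A)=\sum_{n\in A}\lambda_n$. A *window* is a finite interval $J\subset\mathbb N$ with $\lambda(J)\le1$. Limits as $J\to\infty$ are taken over all windows as $\min J\to\infty$. A set $\{k_1<\dots<k_m\}$ is *$\phi$-thin* if $\sum_{i<m}\phi(k_{i+1}-k_i)\le1$. We use two decreasing functions on $[1,\infty)$:
$$\phi_0(t)=1/t,\qquad\phi_1(t)=(2+\ln t)^2/t.$$
The conditions are:

- **(D1)** $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
- **(D2)** $\lambda(J)$ is bounded over all finite intervals $J$ with $\sum_{n\in J}\alpha_n\lambda_n\le1$.
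- **(D3)** For each complex $z\ne1$ with $|z|=1$, both $\sum_{n\in J}\alpha_n\lambda_nz^n$ and $\sum_{n\in J}(1-\alpha_n)\lambda_nz^n$ tend to $0$ as $J\to\infty$.
- **(D4)** $\max\{\lambda(A):A\subset J\text{ is }\phi_0\text{-thin}\}\to0$ as $J\to\infty$.

Let **(D4′)** be the weaker condition obtained from (D4) by using $\phi_1$.

We prove that (D1)–(D4) hold exactly when Algorithm 1.1 converges to the solution for every solvable instance of Problem 1.1, countable families included, and all admissible inner parameters. In particular, (C5), (C6) and the convergence of $\beta_{n,i}$ can be removed from [1, Theorem 3.1], provided the $\beta_{n,i}$ stay away from $0$ and $1$. The main new feature is (D4): when the inner parameters vary, there is an obstruction that rotations do not detect.

Several ideas have classical sources. Condition (D3) is modelled on the linear ergodic criterion of Blum and Eisenberg [16]. We identify weak limits of means as in Baillon's theorem [17]. Our counterexample uses slowly drifting orbits, in the spirit of Genel and Lindenstrauss [18], and turns a vector by many projections, a device familiar from Hundal's example [19].

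## 2 Some basic results

**Lemma 2.1** ([20, Lemma 3.1]) *For $F,\mu,\tau$ as in Problem 1.1 and $0<\lambda\le1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian on $C$.*

**Lemma 2.2** *Assume* (D1) *and* (D2). *Let $0<c\le1$, $s_n\ge0$, $\epsilon_n=O(\lambda_n)$ and $s_{n+1}\le(1-c\alpha_n\lambda_n)s_n+\epsilon_n$. Then $\{s_n\}$ is bounded. If $\limsup_{J\to\infty}\sum_{n\in J}\epsilon_n\le0$, then $s_n\to0$.*

*Proof* Cut $\mathbb N$ into consecutive blocks, ending each as soon as its sum of $\alpha_n\lambda_n$ exceeds $1$. By (D1) and (D2), the blocks are finite and their $\lambda$-masses are bounded. Hence every subinterval of a block splits into a bounded number of windows.

Let $E_j$ be the maximum of $0$ and the sums of $\epsilon_n$ over subintervals of block $j$. Then $\{E_j\}$ is bounded, and $E_j\to0$ under the last hypothesis. If $m$ is the first index of block $j$ and $n$ lies in that block, iteration and summation by parts give
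$$s_{n+1}\le s_m\prod_{k=m}^n(1-c\alpha_k\lambda_k)+E_j.$$
The product over a whole block is at most $\exp(-c)$. Both assertions follow. □

**Lemma 2.3** *Assume* (D1) *and* (D4). *Let $\{d_n\}$ be a bounded real sequence with $\limsup_{J\to\infty}\sum_{n\in J}(d_{n+1}-d_n)_+^2<\infty$. Then $\sum_{n\in J}\lambda_n|d_{n+1}-d_n|\to0$ as $J\to\infty$.*

*Proof* Put $\Delta_n=d_{n+1}-d_n$. Choose $B>0$ such that $|d_n-d_m|\le B$ for all $n,m$ and $\sum_J(\Delta_n)_+^2\le B^2$ for all late windows. By the Cauchy–Schwarz inequality,
$$\sum_J\lambda_n(\Delta_n)_+\le B\big(\max_J\lambda_n\big)^{1/2}\to0.$$

Fix $\epsilon>0$ and an integer $R\ge2B/\epsilon$. List the indices in $J$ with $\Delta_n<-\epsilon$ as $k_1<\dots<k_m$. On $[k_i,k_{i+R})$ the decreases total at least $2B$, so the increases total at least $B$. Therefore
$$\sum_{k_i\le n<k_{i+R}}(\Delta_n)_+^2\ge\frac{B^2}{k_{i+R}-k_i}.$$
Thus the $k_i$ with $i$ in a fixed residue class modulo $R$ form a $\phi_0$-thin set. By (D4), $\sum_J\lambda_n(-\Delta_n)_+\le\epsilon+BR\,o(1)$. Since $\epsilon$ is arbitrary, the lemma follows. □

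In the next two lemmas, $C$ is the nonnegative cone of $\ell^2$ over a countable set of *sites*. We identify each site with its unit vector. For distinct sites $e,e'$ and $0<\theta\le\pi/2$, put
$$K(e,e',\theta)=\{x\in C:x(e)\sin\theta\le x(e')\cos\theta\}.$$
We call $e$ the *source*. This cone shrinks as $\theta$ grows, and it contains every $x\in C$ with $x(e)=0$.

**Lemma 2.4**

(i) *If $K$ is $C$ or an intersection of such cones, then $P_K$ is positively homogeneous and order preserving.*

(ii) *Let $R\ge6$ be an integer, $t\in\{\frac12,1\}$ and $\theta_q=q\pi/(2R)$. Apply $(1-t)I+tP_{K(e,e',\theta_q)}$, $q=1,\dots,R$, successively to $e$. All resulting vectors are nonnegative combinations of $e$ and $e'$, and the last has $e'$-coordinate at least $\exp(-23/R)$.*

*Proof* (i) Homogeneity is clear. Order preservation is a standard property of projections onto convex sublattices. Indeed, let $x\le x'$, $y=P_Kx$, $y'=P_Kx'$ and $w=(y-y')_+$. Then $y-w=y\wedge y'$ and $y'+w=y\vee y'$ lie in $K$. Adding the two projection inequalities gives
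$$\|w\|^2=\langle y-y',w\rangle\le\langle x-x',w\rangle\le0.$$

(ii) Work in the plane of $e,e'$, and put $\Delta=\pi/(2R)$. Before step $q$, the vector has polar angle $\theta_q-\ell_q\in[0,\theta_{q-1}]$. The step keeps its component along the ray of angle $\theta_q$ and multiplies the orthogonal component by $1-t$. Hence $\ell_1=\Delta$ and, whenever $\ell_q\le\pi/4$,
$$\ell_{q+1}\le\Delta+\arctan(\tfrac12\tan\ell_q)\le\Delta+\tfrac23\ell_q.$$
By induction, $\ell_q\le3\Delta\le\pi/4$. The final $e'$-coordinate is therefore at least $\cos^R(3\Delta)\ge\exp(-9R\Delta^2)\ge\exp(-23/R)$. □

**Lemma 2.5** *Let $C=K_0\supset K_1\supset\cdots$ be closed convex cones, and let $\delta_\nu>0$ for $\nu\ge0$. There are a pair $(\Theta,0)$ as in Lemma 1.1, with $0\in EP(\Theta,0)$, and numbers $\varrho_\nu\ge1$ such that*
$$\|T_{\varrho_\nu}x-P_{K_\nu}x\|\le\delta_\nu\qquad(x\in C,\ \|x\|\le1).$$

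*Proof* Choose $1=\varrho_0<\varrho_1<\cdots$ with $\varrho_\nu\sum_{l>\nu}\varrho_l^{-1}\le\delta_\nu$. Put
$$\varphi=\sum_l\varrho_l^{-1}\operatorname{dist}(\cdot,K_l),\qquad\Theta(x,y)=\varphi(y)-\varphi(x).$$
The function $\varphi$ is convex, Lipschitzian and minimal at $0$. The hypotheses of Lemma 1.1 hold with $a=0$ and $K=\{z\in C:\|z\|\le\|x\|\}$, and $T_rx$ minimizes $r\varphi+\frac12\|\cdot-x\|^2$ over $C$.

If $\|x\|\le1$ and $y=P_{K_\nu}x$, then $x-y$ is a subgradient of $\operatorname{dist}(\cdot,K_\nu)$ at $y$. Also $y\in K_l$ for $l\le\nu$. So $y$ minimizes
$$\varrho_\nu\sum_{l\le\nu}\varrho_l^{-1}\operatorname{dist}(\cdot,K_l)+\tfrac12\|\cdot-x\|^2.$$
The omitted sum is $\delta_\nu$-Lipschitzian. By strong convexity, adding it moves the minimizer over $C$ by at most $\delta_\nu$. □

## 3 Main results

**Theorem 3.1** *Suppose that Problem 1.1 has a solution $x^*$ and that* (D1)–(D4) *hold. Then, for all admissible inner parameters and every $x_1\in C$, the sequence* (1.2) *converges strongly to $x^*$.*

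*Proof* The letter $M$ denotes constants independent of the running indices.

**Step 1. Basic estimates.** Put $c=\gamma(1-\rho)\in(0,1]$ and
$$\zeta_f=(\gamma f-\mu F)x^*,\qquad\zeta_S=(\gamma S-\mu F)x^*,\qquad\zeta_n=\alpha_n\zeta_f+(1-\alpha_n)\zeta_S.$$
Let $z_n$ be the argument of $P_C$ in (1.2). The mapping $TV_n$ is nonexpansive and fixes $x^*$. Lemma 2.1 and $\gamma\le\tau$ therefore give
$$\|z_n-x^*-\lambda_n\zeta_n\|\le(1-c\alpha_n\lambda_n)\|x_n-x^*\|.$$
By Lemma 2.2, $\{x_n\}$ is bounded. From $\|x_{n+1}-x^*\|^2\le\langle z_n-x^*,x_{n+1}-x^*\rangle$ we obtain
$$\|x_{n+1}-x^*\|^2\le(1-c\alpha_n\lambda_n)\|x_n-x^*\|^2+2\lambda_n\langle\zeta_n,x_{n+1}-x^*\rangle.\tag{3.1}$$
Since $TV_nx_n\in C$, we also have
$$\|x_{n+1}-TV_nx_n\|\le M\lambda_n.\tag{3.2}$$
The remaining argument is translation invariant, so we place the origin at $x^*$.

**Step 2. The inner residuals.** Define $q_n\ge0$ by
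$$q_n^2=\|x_n-u_n\|^2+\sum_{i\ge1}\omega_{n,i}\|u_n-S_iu_n\|^2.$$
Firm nonexpansiveness of $T_{r_n}$ and the identity for the squared norm of a convex combination give $\|V_nx_n\|^2\le\|x_n\|^2-\omega_{n,0}q_n^2$. By (3.2),
$$\omega_{n,0}q_n^2\le\|x_n\|^2-\|x_{n+1}\|^2+M\lambda_n.$$
Moreover, $\varepsilon_n:=\|x_{n+1}-Tx_n\|\le2q_n+M\lambda_n$. For fixed $l\in\mathbb Z$, late windows satisfy $\lambda(J+l)\le2$. Hence
$$\limsup_{J\to\infty}\sum_{n\in J+l}(q_n^2+\varepsilon_n^2)<\infty.\tag{3.3}$$

For fixed $i,r,m$ and large $n$, we have
$$\|x_n-S_ix_n\|\le(2+\omega_{n,i}^{-1/2})q_n,\qquad\|x_n-T_rx_n\|\le(2+r/r_n)q_n,$$
$$\|x_n-V_mx_n\|\le\|x_n-T_{r_m}x_n\|+\sum_{i\le N_m}\omega_{m,i}\|x_n-S_ix_n\|.$$
Admissibility now gives
$$\|x_n-Ux_n\|=O(q_n)\quad\text{for each fixed }U\in\{S_i,T_r,V_m\}.\tag{3.4}$$

**Step 3. Weighted correlations are stationary.** Let $a_n$ be either $\alpha_n\lambda_n$ or $(1-\alpha_n)\lambda_n$. Take windows $J_j\to\infty$ with $\inf_j\sum_{J_j}a_n>0$, and write
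$$E_j[b_n]=\sum_{n\in J_j}a_nb_n\Big/\sum_{n\in J_j}a_n.$$
After passing to a subsequence, we may assume that, for all $l,m\in\mathbb Z$,
$$E_j[x_{n+l}]\rightharpoonup w_l\in C,\qquad E_j[\langle x_{n+l},x_{n+m}\rangle]\to\Gamma(l,m).$$
Since $a_n\to0$, (3.3) implies
$$E_j[q_{n+l}+\varepsilon_{n+l}]\to0.\tag{3.5}$$

For $d_n=\|x_{n+l}-x_{n+m}\|$ we have $d_{n+1}-d_n\le\varepsilon_{n+l}+\varepsilon_{n+m}$. For $d_n=\|x_{n+l}\|$ we have $d_{n+1}-d_n\le\varepsilon_{n+l}$. In both cases, (3.3) and Lemma 2.3 give $E_j[d_{n+1}^2-d_n^2]\to0$. By polarization, $\Gamma(l+1,m+1)=\Gamma(l,m)$.

Since $\Gamma$ is positive semidefinite, Herglotz's theorem gives a finite positive measure $\sigma$ on the unit circle with $\Gamma(l,m)=\int z^{l-m}d\sigma$. For finitely supported real $(t_l)$, convexity and weak lower semicontinuity yield
$$\Big\|\sum t_lw_l\Big\|^2\le\int\Big|\sum t_lz^l\Big|^2d\sigma.$$
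The functions $L^{-1}\sum_{l=1}^Lz^l$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. Hence $L^{-1}\sum_{l=1}^Lw_l$ converges in norm to some $\bar w\in C$, and the vectors $v_l=w_l-\bar w$ satisfy
$$\Big\|\sum t_lv_l\Big\|^2\le\int_{z\ne1}\Big|\sum t_lz^l\Big|^2d\sigma.$$
By (D3) and dominated convergence,
$$\sup_{m\in\mathbb Z}\Big\|\sum_{n\in J}a_nv_{m-n}\Big\|\to0\quad\text{as }J\to\infty.\tag{3.6}$$

**Step 4. A monotonicity inequality.** Insert $TV_mx_m$, $TV_mx_n$ and $Tx_n$ between $x_{m+1}$ and $x_{n+1}$. This gives
$$\|x_{m+1}-x_{n+1}\|\le\|x_m-x_n\|+M\lambda_m+\|V_mx_n-x_n\|+\varepsilon_n.$$
Fix $m$, replace $n$ by $n+l$, square, apply $E_j$ and let $j\to\infty$. Put $\Phi_m(w)=\|x_m\|^2-2\langle x_m,w\rangle$. Using (3.4), (3.5) and $\Gamma(l+1,l+1)=\Gamma(l,l)$, we get
$$\Phi_{m+1}(w_{l+1})\le\Phi_m(w_l)+M_1\lambda_m,\tag{3.7}$$
with $M_1$ independent of $m$ and $l$. Averaging over $l$ shows that
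$$\delta_m:=\tfrac12\big(\Phi_m(\bar w)-\Phi_{m+1}(\bar w)+M_1\lambda_m\big)\ge0.$$
By telescoping, the sums of $\delta_m$ over intervals of $\lambda$-mass at most $2$ are bounded. Inequality (3.7) now reads
$$\langle x_{m+1},v_{l+1}\rangle\ge\langle x_m,v_l\rangle-\delta_m.\tag{3.8}$$

**Step 5. All $w_l$ equal $\bar w$, and $\bar w\in\Omega$.** Fix $l,l'\in\mathbb Z$ and $k\in\mathbb N$. For large $j$, split $J_j$ into at most $k+1$ intervals of $\lambda$-mass at most $2/k$. Let $J'=[m_0,m_1]$ be one of them, and put $\Delta'=\sum_{m\in J'+l'}\delta_m$. For $n\in J'$, iteration of (3.8) gives
$$\langle x_{m_0+l'},v_{l+m_0-n}\rangle-\Delta'\le\langle x_{n+l'},v_l\rangle\le\langle x_{m_1+l'},v_{l+m_1-n}\rangle+\Delta'.$$
Multiply by $a_n$, sum over $J'$ and apply (3.6) on both sides:
$$\Big|\sum_{n\in J'}a_n\langle x_{n+l'},v_l\rangle\Big|\le o(1)+\frac{2\Delta'}k.$$
Adding over the pieces and letting $j\to\infty$ gives $|\langle w_{l'},v_l\rangle|\le M/k$. As $k$ is arbitrary, $v_l$ is orthogonal to every $w_{l'}$. It also lies in their closed span, so $v_l=0$.

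Consequently, for every $y\in H$ and $l\in\mathbb Z$,
$$E_j[\|y-x_{n+l}\|^2]\to\|y-\bar w\|^2+\Gamma(0,0)-\|\bar w\|^2.$$
For $U=S_i$ or $U=T_r$, we have
$$\|T\bar w-x_{n+1}\|\le\|\bar w-x_n\|+\varepsilon_n,\qquad\|U\bar w-x_n\|\le\|\bar w-x_n\|+O(q_n).$$
Squaring and averaging gives $T\bar w=U\bar w=\bar w$. Thus $\bar w\in\Omega$.

**Step 6. Conclusion.** Let $(a_n,\zeta)$ be $(\alpha_n\lambda_n,\zeta_f)$ or $((1-\alpha_n)\lambda_n,\zeta_S)$. We claim that
$$\limsup_{J\to\infty}\sum_{n\in J}a_n\langle\zeta,x_{n+1}-x^*\rangle\le0.\tag{3.9}$$
Otherwise these sums exceed a positive constant along some windows $J_j\to\infty$. Then $\inf_j\sum_{J_j}a_n>0$, and Steps 3–5 produce $w_1\in\Omega$ with $\langle\zeta,w_1-x^*\rangle>0$. This contradicts (1.1). By (3.1), (3.9) and Lemma 2.2, $x_n\to x^*$. □

For the converse, we say that the outer parameters *work* for a class of instances if (1.2) converges strongly to the solution for every solvable instance in the class, all admissible inner parameters and every starting point.

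**Theorem 3.2** *Let $\lambda_n,\alpha_n\in(0,1)$.*

(a) *If these parameters work for all instances with $\Lambda=\{1\}$ and $S_1=I$, then* (D1)–(D3) *and* (D4′) *hold.*

(b) *They work for all instances, countable families included, if and only if* (D1)–(D4) *hold.*

*Proof* In view of Theorem 3.1, only necessity remains. All examples have $F=I$, $\kappa=\eta=\mu=\gamma=\tau=1$, $h=0$ and solution $x^*=0$.

**Step 1. Conditions (D1)–(D3).** Take $C=H$, $\Theta=0$ and $S_1=I$. For (D1) we use Halpern's examples on $\mathbb R$. With $T=0$ and $f=S\equiv1$, we get $x_{n+1}=\lambda_n$. With $T=I$, $f=S\equiv0$ and $x_1=1$, we get $x_{n+1}=\prod_{k\le n}(1-\lambda_k)$.

Suppose that (D2) fails. Then there are finite intervals $J_i$, with $\min J_i\to\infty$ and $\lambda_n\le\frac12$ on $J_i$, such that $\sum_{J_i}\alpha_n\lambda_n\le1$ and $\lambda(J_i)\ge2^i+1$. On $\ell^2$ take $f=0$, $Sx=x+(2^{-i})_i$, $x_1=0$ and $T=\operatorname{diag}(t_i)$, where $0<t_i<1$ and $t_i^{|J_i|}\ge\frac12$. All coordinates stay nonnegative, and
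$$x_{n+1}(i)\ge t_i(1-\alpha_n\lambda_n)x_n(i)+2^{-i}(1-\alpha_n)\lambda_n.$$
Since $1-t\ge4^{-t}$ on $[0,\frac12]$, we get $x_{1+\max J_i}(i)\ge\frac18$. This contradicts $x_n\to0$.

For (D3), take $H=\mathbb C$ as a real space, $Tx=zx$, and $(f,S)\equiv(1,0)$ or $(0,1)$. Then $x_{n+1}=a_n+(1-\lambda_n)zx_n$, with $a_n=\alpha_n\lambda_n$ or $(1-\alpha_n)\lambda_n$. Hence
$$a_nz^{-n-1}=x_{n+1}z^{-n-1}-x_nz^{-n}+\lambda_nx_nz^{-n}.$$
Summing over a window and using $x_n\to0$ gives (D3).

**Step 2. A mapping built from thin sets.** Assume (D1), and suppose that (D4) or (D4′) fails. Let $\phi$ be $\phi_0$ or $\phi_1$ accordingly. For some $\delta>0$, arbitrarily late windows contain $\phi$-thin sets of mass at least $2\delta$. Such a set has at most $G$ gaps shorter than $G$. Deleting their right endpoints preserves thinness, makes all gaps at least $G$, and removes mass $o(1)$ for fixed $G$.

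Let $G_0$ be a large absolute constant, and put $L_0=1$, $D_0=0$, $A_0=\{0\}$. For $s=1,2,\dots$, put $D_s=L_0+\dots+L_{s-1}$ and choose, in this order:

- a $\phi$-thin subset $A_s$ of a window, with $|A_s|\ge2$, $\min A_s>\max A_{s-1}$, $\lambda(A_s)\ge\delta$ and all gaps at least $2D_s+G_0$;
- a multiple $L_s$ of $L_{s-1}$ with $L_s\ge2W_s^2$, where $W_s=\max A_s-\min A_s$.

The times $\max A_{s-1}<n\le\max A_s$ form *period $s$*.

Let $C$ be the nonnegative cone of $\ell^2$ over the following sites:

- an input line $e_l$, $l\le0$;
- for each $s\ge1$, a line $d_{s,1},\dots,d_{s,L_s}$;
- for each $s\ge1$ and $j\ge0$, a cycle $c_{s,j,l}$, $l\in\mathbb Z/2^j\mathbb Z$.

Write $g_s=c_{s,0,0}$, and regard $d_{0,1}:=e_0$ as line $0$. The *gates* of line $s\ge1$ are its $L_s/L_{s-1}$ positions $l\equiv1\pmod{L_{s-1}}$. For $x\in C$ and $s\ge1$, put $x(d_{s,0})=0$ and
$$\iota_s=x(d_{s-1,L_{s-1}})\sqrt{L_{s-1}/L_s}.$$
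Define
$$(Tx)(e_l)=x(e_{l-1}),\qquad(Tx)(c_{s,j,l})=x(c_{s,j,l-1})\quad(j\ge1),$$
$$(Tx)(d_{s,l})=\begin{cases}\max\{x(d_{s,l-1}),\iota_s\}&\text{if }l\text{ is a gate},\\x(d_{s,l-1})&\text{otherwise},\end{cases}$$
$$(Tx)(g_s)=\Big(x(g_s)^2+\sum_{l\text{ a gate}}\min\{x(d_{s,l-1}),\iota_s\}^2\Big)^{1/2}.$$

The mapping $T$ is a composition of three operations. The first is a linear isometry that shifts coordinates and splits the last entry of each line into equal copies. The second sorts disjoint pairs of coordinates. The third replaces disjoint groups of coordinates by their Euclidean norms. On nonnegative vectors, each is nonexpansive, positively homogeneous and order preserving. Hence $T:C\to C$ has these properties too.

Every fixed point of $T$ is constant on the input line, and so vanishes there. Take $f=S\equiv e_0$. Then $0$ solves Problem 1.1 whenever $0\in\Omega$.

**Step 3. A criterion for failure of convergence.** Let $Q_n:C\to C$ be positively homogeneous and order preserving. Suppose that, for some constant $B$:

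- (Q1) every $Q_n$ fixes all sites $e_l$ and $d_{s,l}$;
- (Q2) whenever $k<k'$ are consecutive in $A_s$, $Q_n$ fixes $g_s$ for $k<n\le k+D_s$, and
$$(TQ_{k'})\cdots(TQ_{k+D_s+1})g_s\ge\exp(-B\phi(k'-k))\,e_0.$$

We claim that the sequence
$$x_1=0,\qquad x_{n+1}=\lambda_ne_0+(1-\lambda_n)TQ_nx_n\tag{3.10}$$
does not tend to $0$. Note that $Q_n$ cannot decrease the coordinate at a site $e$ that it fixes, since $x\ge x(e)e$.

Write $A_s=\{k_1<\dots<k_m\}$ and $X_n=x_n/\prod_{k_1\le l<n}(1-\lambda_l)$. For $n\ge k_1$,
$$X_{n+1}\ge\lambda_ne_0+TQ_nX_n.$$
The entries of each line advance one position per step and do not decrease.

Suppose that $X_t(e_0)\ge a$. Then every entry of line $s'$ is at least $a/\sqrt{L_{s'}}$ at time $t+D_{s'}$. Indeed, this is true for $s'=0$. If it holds for $s'-1$, then
$$\iota_{s'}\ge a/\sqrt{L_{s'}}\quad\text{during the }L_{s'-1}\text{ steps }\ t+D_{s'-1}\le n<t+D_{s'}.\tag{3.11}$$
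Every entry present in line $s'$ at time $t+D_{s'}$ has met a gate during these steps, which completes the induction.

Now track the $L_s-W_s$ entries that occupy the first positions of line $s$ at time $k_1+1$. They remain in the line through time $k_m+1$. Put $\chi=(1-W_s/L_s)^{1/2}$, $a_1=\lambda_{k_1}$, $b_1=0$, and
$$a_{i+1}=\lambda_{k_{i+1}}+\chi\exp(-B\phi(k_{i+1}-k_i))\min\{a_i,b_i\},\qquad b_{i+1}=\max\{a_i,b_i\}.$$
We show that at time $k_i+1$ the $e_0$-coordinate is at least $a_i$ and each tracked entry is at least $b_i/\sqrt{L_s}$.

This is clear for $i=1$. Assume it for $i$. During the steps (3.11) with $s'=s$ and $t=k_i+1$, each tracked entry meets exactly one gate. There it becomes at least $b_{i+1}/\sqrt{L_s}$, and it adds at least $\min\{a_i,b_i\}^2/L_s$ to the squared $g_s$-coordinate. Since $Q_n$ fixes $g_s$ during these steps,
$$X_{k_i+D_s+1}(g_s)\ge\chi\min\{a_i,b_i\}.$$
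The inequality in (Q2) gives the assertion for $i+1$.

The recursion implies
$$a_{i+1}+b_{i+1}\ge\lambda_{k_{i+1}}+\chi\exp(-B\phi(k_{i+1}-k_i))(a_i+b_i).$$
Since $m-1\le W_s$ and $L_s\ge2W_s^2$, we have $\chi^{m-1}\ge\frac12$. Thinness therefore yields $a_m+b_m\ge\frac12\delta\exp(-B)$. Moreover,
$$\|X_{k_m+1}\|\ge\max\{a_m,\chi b_m\}\ge(a_m+b_m)/3.$$
For large $s$, the product defining $X_{k_m+1}$ is at least $\frac14$. Thus $\|x_{k_m+1}\|\ge\delta\exp(-B)/24$, which proves the claim.

**Step 4. Necessity of (D4) for countable families.** Let $\phi=\phi_0$ and $\Theta=0$. For consecutive $k<k'$ in $A_s$, put $R=\lfloor(k'-k)/2\rfloor\ge6$. At time $n=k'-R+q$, for $1\le q\le R$, schedule the projection onto
$$K\big(g_s,e_{n-k'-1},q\pi/(2R)\big).$$
All these times exceed $k+D_s$. List the scheduled projections in time order as $S_1,S_2,\dots$.

At time $n$, give weight $\frac12$ to the scheduled projection, if there is one. Give weight $2^{-i-2}$ to each $S_i$ from an earlier period, and the remaining weight, at least $\frac14$, to $S_0=I$. With $r_n=1$, these parameters are admissible, and $0\in\Omega$.

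The mappings $Q_n=V_n$ are homogeneous and order preserving by Lemma 2.4(i), and they satisfy (Q1). Projections from periods before $s$ fix all nonnegative combinations of $g_s$ and $e_l$. For $l<0$, $T$ acts on these combinations by replacing $e_l$ with $e_{l+1}$. Lemma 2.4(ii) with $t=\frac12$ therefore gives (Q2) with $B=69$. Algorithm 1.1 is now (3.10), which does not converge to the solution $0$. This proves (b).

**Step 5. Necessity of (D4′) with one equilibrium problem.** Let $\phi=\phi_1$. We first obtain (Q1) and (Q2) from projections onto a single decreasing chain of cones.

For each gap $G=k'-k$ of $A_s$, define integers $p,R$ by
$$2^p\le G/32<2^{p+1},\qquad R=\lfloor G/(64p)\rfloor.$$
If $G_0$ is large enough, then $p\ge2$ and $6\le R\le2^{p-1}$. The *stages* of period $s$ are the following families of pairs of sites, with the source listed first:
$$\mathcal U_j=\{(c_{s,j,l},c_{s,j+1,l}):0\le l<2^{j-1}\}\quad(j\ge0),$$
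$$\mathcal E_j=\{(c_{s,j,l},e_{l-2^j}):2^{j-1}\le l<2^j\}\quad(j\ge1).$$
Order them as $\mathcal U_0,\mathcal E_1,\mathcal U_1,\mathcal E_2,\dots$, stopping at $\mathcal E_p$ for the largest $p$ of the period.

Start with $K_0=C$ and run through the periods and their stages in order. Within a stage, run in increasing order through the finitely many angles $\theta=q\pi/(2R)$, $1\le q\le R$, arising from the gaps of the period. Each time, intersect the current cone with $K(e,e',\theta)$ for all pairs $(e,e')$ of the stage. This defines $K_0\supset K_1\supset\cdots$.

Neither site of a pair $(e,e')$ is a source in an earlier stage or in another pair of the same stage. Hence, on nonnegative combinations of $e$ and $e'$, the projection onto the chain cone for that stage and angle $\theta$ agrees with $P_{K(e,e',\theta)}$.

Unless specified below, let $Q_n$ in period $s$ be the projection onto the last cone constructed before the stages of that period. It fixes all vectors of $C$ that vanish on the cycles of earlier periods.

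Fix consecutive $k<k'$ in $A_s$, and put $t=k'+1$. At time $n$, mark the site $c_{s,j,(n-t)\bmod2^j}$ of each cycle. The mapping $T$ carries marked sites to marked sites. The marked sites of cycles $j$ and $j+1$ form a pair of $\mathcal U_j$ whenever
$$(n-t)\bmod2^{j+1}<2^{j-1}.$$
This happens at least $R$ times among any $4R+2^{j+1}$ consecutive times.

Starting at time $k+D_s+1$, use such times to perform the $R$ chain projections with angles $q\pi/(2R)$, first for $\mathcal U_0$, then for $\mathcal U_1$, and so on up to $\mathcal U_{p-1}$. This takes at most $4Rp+2^{p+1}\le G/8$ steps. At the times $t-R\le n<t$, the marked site of cycle $p$ and the site $e_{n-t}$ form a pair of $\mathcal E_p$. Perform the $R$ projections for $\mathcal E_p$ at these times. The schedule fits because $D_s+G/8+R\le G$.

Lemma 2.4(ii), applied $p+1$ times with full projections, shows that $g_s$ is carried to at least $\exp(-23(p+1)/R)\,e_0$. Since
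$$(p+1)/R\le128p(p+1)/G=O(\phi_1(G)),$$
(Q2) holds. All sources are cycle sites, so (Q1) holds as well. Thus the sequence (3.10), which lies in the unit ball, does not tend to $0$.

Write $Q_n=P_{K_{\nu(n)}}$. Each cone is used finitely often, so we can choose $\delta_\nu>0$ with $\sum_n\delta_{\nu(n)}<\infty$. Take $\Theta$ from Lemma 2.5, and put $r_n=\varrho_{\nu(n)}\ge1$, $S_1=I$ and $\beta_{n,1}=\frac12$. Then $0\in\Omega$. The sequence $\{x_n'\}$ generated by Algorithm 1.1 from $0$ satisfies
$$\|x'_{n+1}-x_{n+1}\|\le(1-\lambda_n)\|x'_n-x_n\|+\delta_{\nu(n)}.$$
Since $\sum\lambda_n=\infty$, we have $x_n'-x_n\to0$. Hence $x_n'\not\to0$, and (a) follows. □

## 4 Applications

We first verify that Theorem 3.1 contains [1, Theorem 3.1].

**Corollary 4.1** *Suppose that Problem 1.1 is solvable, $\liminf\alpha_n>0$, and* (C2)–(C4) *hold. Then* (1.2) *converges strongly to the solution for all admissible inner parameters.*

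*Proof* Conditions (D1) and (D2) are immediate. Put $\operatorname{var}_J(a)=\sum_{n\in J}|a_n-a_{n-1}|$. By (C3) and (C4), this tends to $0$ as $J\to\infty$ for $a_n=\alpha_n\lambda_n$ and for $a_n=\lambda_n$. Summation by parts gives (D3).

Let $A\subset J$ be $\phi_0$-thin and $G\in\mathbb N$. All but at most $G+1$ elements $k$ of $A$ are preceded by a gap of length at least $G$. Their intervals $(k-G,k]$ are disjoint subsets of $J$. Comparing $\lambda_k$ with the mean over its interval gives
$$\lambda(A)\le(G+1)\max_J\lambda_n+1/G+\operatorname{var}_J(\lambda).$$
Let $J\to\infty$ and then $G\to\infty$ to obtain (D4). □

The next result locates the rate of decay at which (D4) starts to matter.

**Corollary 4.2**

(a) *Let $\lambda_n=O(n^{-b})$ with $b>\frac12$. Then the outer parameters work for all instances with finite families, or for all instances with countable families, if and only if* (D1)–(D3) *hold.*

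(b) *For each $0<b<\frac12$, there are $\lambda_n=O(n^{-b})$ which, together with $\alpha_n=\frac12$, satisfy* (D1)–(D3) *but do not work for the instances with $\Lambda=\{1\}$.*

*Proof* (a) For a $\phi_0$-thin set $A=\{k_1<\dots<k_m\}$, the Cauchy–Schwarz inequality gives
$$\lambda(A)\le\lambda_{k_1}+\Big(\sum_{i\ge2}\lambda_{k_i}^2(k_i-k_{i-1})\Big)^{1/2}\le\lambda_{k_1}+M\Big(\sum_{n>k_1}n^{-2b}\Big)^{1/2}.$$
Thus (D4) holds, and Theorems 3.1 and 3.2 apply.

(b) Choose a noninteger $p\in(2,1/b)$, and put $k_i=\lfloor i^p\rfloor$. Let $\lambda_{k_i}=1/(i+1)$, and $\lambda_n=2^{-n}$ at all other indices. Then $\lambda_n=O(n^{-1/p})$, and (D1) and (D2) hold.

For every real $t\ne0$, the sequence $(ti^p)_i$ is uniformly distributed modulo $1$ [21, Chapter 1, Section 3]. Let $z\ne1$ be unimodular with argument $2\pi\vartheta$. If $\vartheta$ is rational, we use the resulting equidistribution of $k_i$ modulo every integer. If $\vartheta$ is irrational, Weyl's criterion shows that $(i^p,\vartheta i^p)$ is equidistributed on the two-dimensional torus. In either case, $\sum_{i\le m}z^{k_i}=o(m)$. The indices $i$ for which $k_i$ lies in a given window form an interval $[m,m']$ with $m'=O(m)$. Summation by parts gives (D3).

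For large $m$, the set $\{k_m,\dots,k_{2m}\}$ lies in a window, and its mass tends to $\ln2$. Its gaps are at least $m^{p-1}$, and $m\phi_1(m^{p-1})\to0$. So (D4′) fails, and Theorem 3.2(a) applies. □

For $1<p<2$, the same sequence satisfies (D1)–(D4), although it violates both (C3) and (C4).

Finally, we remove (C5), (C6) and the error bound (C7) from the triple hierarchical result [1, Theorem 3.2]. Its hypothesis on weak cluster points is retained.

**Corollary 4.3** *Take the data of Problem 1.1, without assuming solvability. Let $\Xi$ be the set of $z\in\Omega$ with $\langle(\mu F-\gamma S)z,x-z\rangle\ge0$ for all $x\in\Omega$. Suppose that $\Xi\ne\emptyset$, that* (D1)–(D4) *hold, that the inner parameters are admissible, and that all weak cluster points of $\{x_n\}$ lie in $\Xi$. Then $x_n$ converges strongly to the unique $x^*\in\Xi$ with $\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0$ for all $x\in\Xi$.*

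*Proof* Since $\gamma\le\tau\le\mu\eta$, the operator $\mu F-\gamma S$ is monotone and continuous. Hence $\Xi$ is closed and convex. As $\mu F-\gamma f$ is strongly monotone and Lipschitzian, $x^*$ exists and is unique.

Steps 1–5 of the proof of Theorem 3.1 use only $x^*\in\Omega$. Inequality (3.9) for $\zeta_S$ follows as before from $x^*\in\Xi$. For $\zeta_f$, it follows from $\limsup_n\langle\zeta_f,x_n-x^*\rangle\le0$, which is a consequence of the hypothesis on cluster points. Lemma 2.2 completes the proof. □

## 5 Concluding remarks

For solvable systems with countably many fixed point constraints, (D1)–(D4) describe exactly the outer parameters that work for all admissible inner parameters.

Condition (D4) is caused by the variation of the inner parameters. If $V_n$ does not depend on $n$, the increases of $d_n$ in Step 3 of the proof of Theorem 3.1 are $O(\lambda_{n+l}+\lambda_{n+m})$. Then $d_n$ has uniformly bounded variation on late windows, and Lemma 2.3 is not needed. When $V_n$ varies, only the squares of these increases are controlled, and Theorem 3.2 shows that convergence can then fail.

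For finite families, the characterization is complete when $\lambda_n=O(n^{-b})$ with $b>1/2$. For general steps, a factor $(2+\ln t)^2$ remains between the sufficient condition (D4) and the necessary condition (D4′). We have not determined the exact condition in that case.
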